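# Minimax Error of Tracking Sparse Parameters from Random Sweeps of Sparse Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Gan, Liu and Lü (2023) bound the error of a compressed least squares algorithm that tracks a sparse parameter from sparse regressors, without independence assumptions. We determine, up to constants, the smallest error that any algorithm can achieve for a natural regressor process satisfying their excitation condition. The regressors have $k$ entries $\pm1$ and sweep the $m$ coordinates in random order. The parameter is $s$-sparse, moves at most $\gamma$ per step, and may depend on the whole regressor sequence. The noise is bounded by $\sigma$. For $m\ge C_0s^2k^{12}$ and $\sigma\sqrt s\le\gamma m$, the minimax error has order
$$\gamma m\,\min_{L\ge1}\max\Big\{\big(\sqrt s/k^L\big)^{1/(2^L-1)},\ \big(\sigma\sqrt s/(\gamma m)\big)^{1/2^{L-1}}\Big\}.$$
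The lower bound hides the parameter behind a cascade of ever shorter pulses. The upper bound is attained with high probability by convex programming. If the parameter is independent of the regressors, error $O(\sigma\sqrt s+\gamma m/k)$ is achievable with high probability, so dropping independence can cost a factor of order $k$.

*Keywords:* Time-varying sparse parameters, sparse regressors, minimax lower bound, compressive sensing, expander graphs

## 1. INTRODUCTION

An adaptive filter needs time to collect information, and the parameter moves in the meantime. This limits the accuracy of identification even without noise (Zames et al., 1994). Sparsity should relax the limit, because a sparse vector is determined by fewer observations.

Chen et al. (2023) study a model in which both the parameter and the regressors are sparse. They compress the regressors, run recursive least squares with forgetting factor (FFLS), and reconstruct by $\ell_1$ minimization. Their analysis follows Guo (1994) in assuming no independence. Their error bound has three terms, proportional to the size of the parameter, the noise and the drift. Related upper bounds for networks are due to Xie and Guo (2020) and Gan and Liu (2022). These results leave open how small the error of any algorithm can be.

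Dynamic compressive sensing usually supplies a vector of measurements for each value of the signal (Balavoine et al., 2015; Vaswani and Zhan, 2016). Here the parameter moves after every scalar observation. Castro and Tánczos (2017) prove lower bounds with one observation per step, but for detection from single coordinates. For the present model, the only lower bound on the drift term that we know is elementary: if each regressor touches $k$ of $m$ coordinates, some coordinate goes unobserved for about $m/k$ steps, which costs order $\gamma m/k$.

We find the minimax error when the regressors are random sweeps, noise and drift are bounded, $m\ge C_0s^2k^{12}$, and $\sigma\sqrt s\le\gamma m$. In this setting the formula in the abstract has three consequences.

- For the regressor sparsity $k=3s$ of Chen et al. (2023), the error has order $\sigma\sqrt s+\gamma m/\sqrt s$. A bound of their form with a small parameter-size coefficient must therefore have a drift coefficient of order at least $m/\sqrt s$, whatever the algorithm.
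- Without noise, the error passes through infinitely many power laws as $\log s/\log k$ increases. It reaches order $\gamma m$ already at $s=k^{2\log_2\log k-O(1)}$, however large $m$ is.
- The excess over $\sigma\sqrt s+\gamma m/k$ is the price of allowing the parameter to depend on the regressors.

The lower bound starts from the tree vectors of Guruswami et al. (2021), who credit a related construction to Alon; see also Huang et al. (2026). These are fixed sparse vectors that a sparse matrix nearly annihilates. Our new step is to give each level of the tree its own time scale. Only a small part of the tree is then active at once, and the output can vanish exactly. The upper bound combines set membership estimation (Milanese and Vicino, 1991) and $\ell_1$ recovery on expanders (Berinde et al., 2008) with a new induction over the same time scales.

Section 2 collects standard tools, and Section 3 gives the model and the algorithm. Section 4 proves the bounds. Section 5 evaluates them in examples, and Section 6 concludes.

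## 2. PRELIMINARIES

### 2.1 Notations

The $i$th entry of $x\in\mathbb R^m$ is $x(i)$. We write $\|x\|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$ norm, and $\|x\|_0$ for the number of nonzero entries. For matrices, $\|D\|$ and $\|D\|_1$ are the induced norms. Absolute values, maxima and inequalities of vectors are entrywise, and $\mathbf 1_S$ is the indicator vector of $S$. For a random vector, $\|x\|_{L_p}=(\mathbb E\|x\|^p)^{1/p}$. The tent function is $\Lambda(z)=\max\{1-|z|,0\}$.

### 2.2 Standard tools

**(F1)** (Hall's theorem.) If every subfamily of $v$ sets from a finite family has a union of size at least $bv$, then each set can be assigned $b$ of its elements, with no element assigned twice.

**(F2)** (Schur's test.) A nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.

**(F3)** (Hoeffding, 1963.) A uniform $k$-subset of $\{1,\dots,m\}$ has more than $k/2$ elements in a fixed set of size at most $m/4$ with probability at most $e^{-k/8}$.

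**(F4)** Deleting the $s$ entries of $x$ of largest modulus leaves a vector of Euclidean norm at most $\|x\|_1/\sqrt s$.

## 3. PROBLEM FORMULATION

### 3.1 System model

We observe $\varphi_t\in\mathbb R^m$ and
$$y_t=\varphi_t^T\theta_t+w_t,\qquad t\ge1. \tag{1}$$
Let $s\ge1$, let $k\ge2$ divide $m$, and put $n=m/k$. *Round* $r$ consists of the times $(r-1)n+1,\dots,rn$.

**Assumption 1** (Random sweeps). In each round, independently, the supports $Q_t$ of the $n$ regressors form a uniformly random ordered partition of $\{1,\dots,m\}$ into sets of size $k$. The nonzero entries are independent uniform signs.

We say that time $t$ *visits* the coordinates in $Q_t$. Every coordinate is visited once per round. This is a signed version of the ensemble of Gallager (1963), read row by row.

**Assumption 2** (Admissible signals). The vector $\theta_1$ is bounded, and almost surely
$$\|\theta_t\|_0\le s,\qquad \|\theta_{t+1}-\theta_t\|\le\gamma,\qquad |w_t|\le\sigma\quad\text{for all }t.$$
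The pair $(\theta,w)$ may depend on the whole regressor sequence.

**Assumption 3.** We have $m\ge C_0s^2k^{12}$ for a sufficiently large absolute constant $C_0$. Moreover $\gamma>0$ and $\nu:=\sigma\sqrt s/(\gamma m)\le1$.

An *estimator* $\hat\theta_t$ is any measurable function of the regressors, the outputs up to time $t$, and an independent random seed. It may know $s,\sigma,\gamma$. Define
$$\psi=\min_{L=1,2,\dots}\max\Big\{\big(\sqrt s/k^L\big)^{1/(2^L-1)},\ \nu^{1/2^{L-1}}\Big\}. \tag{2}$$
The maximum in (2) is at least $1/k$, is at most $1$ when $k^L\ge\sqrt s$, and tends to $1$ as $L\to\infty$. Hence the minimum is attained and $1/k\le\psi\le1$.

*Remark 1.* For $k\le3s$ this is an instance of the model of Chen et al. (2023), who impose no independence or adaptedness on $\theta$ and $w$. Their compressed excitation condition holds with $h=n$, the natural filtration of the regressors, and any sensing matrix $M$ of full row rank. Indeed, the conditional expectation of $\sum\varphi_t\varphi_t^T$ over a round is $I_m$, so their excitation level satisfies
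$$\lambda_t'\ge\frac{\lambda_{\min}(MM^T)}{(1+n)(1+k\|M\|^2)}>0.$$

### 3.2 Two-stage tracking algorithm

Let $R$ be the least power of two that is at least $32k\psi$, so that $32\le R\le64k\psi$. For a window $J$ of $R$ consecutive rounds, let $\mathcal C$ be the convex set of paths $(x_t)_{t\in J}$ with
$$|y_t-\varphi_t^Tx_t|\le\sigma,\qquad\|x_{t+1}-x_t\|\le\gamma,\qquad\|x_{t+1}-x_t\|_1\le\sqrt{2s}\,\gamma .$$
The true path lies in $\mathcal C$, since its increments are $2s$-sparse.

**Algorithm 1.** Let $J$ consist of the last $R$ complete rounds.

- **Step 1. Pilot estimates.** For each $t\in J$, minimize $\|x_t\|_1$ over $\mathcal C$. Let $z_t$ be the value at time $t$ of a minimizer.
- **Step 2. Consistent path.** Minimize $\max_{t\in J}\|x_t-z_t\|_1$ over $\mathcal C$.
- **Output.** The final value of the path found in Step 2.

The algorithm solves $O(m)$ convex programs with $O(m^2)$ variables each.

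## 4. MINIMAX ANALYSIS

Assumptions 1 and 3 hold throughout. Rescaling $\theta,w,y$ changes neither $\nu$ nor $\psi$, so in the proofs we normalize
$$\gamma n=1,\qquad\text{whence}\qquad \gamma m=k,\quad \sigma\sqrt s=k\nu. \tag{3}$$

### 4.1 Lower bound

We first construct a large path that the observations cannot see. Whenever a large coordinate is visited, other coordinates of the same regressor cancel it with short pulses. These pulses are cancelled in turn, until they either fit between two visits or fall below the noise level.

**Lemma 1.** There is an absolute constant $c_1>0$ such that the following holds with $A=c_1\gamma m\psi$. Fix $r\ge2k$, put $\tau=(r-1)n+\lceil n/2\rceil$, and let $J$ consist of the rounds $r'$ with $|r'-r|\le(k-1)/2$. With probability at least $1/2$, there is a path $u$, zero outside $J$, such that $\|u_\tau\|\ge A$ and, for all $t$,
$$\|u_t\|_0\le s,\qquad\|u_{t+1}-u_t\|\le\gamma,\qquad|\varphi_t^Tu_t|\le\sigma,\qquad\|u_t\|\le2A .$$

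**Proof.** A path can always be scaled down, so it suffices to obtain these properties with some $A'\ge c_1k\psi$ in place of $A$. Fix $k_0\ge100$ such that
$$k^{2+2\log_2\log_2k}\,e^{-k/8}\le1/4\qquad\text{for all }k>k_0. \tag{4}$$

Suppose first that $k\psi\le k_0$. Take a coordinate visited at the first time of round $r$. Give it the value $\frac14\Lambda(4(t-\tau)/n)$, and set all other coordinates to zero. This pulse is never visited, so $A'=1/4\ge k\psi/(4k_0)$ works. From now on, assume $k\psi>k_0$.

*Step 1: Time scales.* Put $\rho=\psi/2$ and
$$T_\ell=\frac{k\rho^{2^\ell}}{192},\qquad G_\ell=k^\ell\rho^{2^\ell-1}.$$
Then $T_0>1/4$, $G_0=1$, and
$$T_{\ell+1}=192T_\ell^2/k\le T_\ell/2,\qquad G_{\ell+1}=192T_\ell G_\ell .$$
Let $L\ge0$ be the first index for which $T_L\le1/4$ or $\psi^{2^L}\le\nu$. We are in *Case I* if $T_L\le1/4$, and in *Case II* otherwise. We claim that
$$k^{L-2}\le G_L\le\sqrt s,\qquad L\le1+\log_2\log_2k. \tag{5}$$
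This is clear for $L=0$. For $L\ge1$ we have $\psi^{2^{L-1}}>\nu$. The second entry of the $L$th maximum in (2) is thus below $\psi$, so the first is at least $\psi$. This gives $G_L\le\sqrt s$. Also, $T_{L-1}>1/4$ gives $\rho^{2^{L-1}}>1/k$, which yields the other two inequalities because $\rho\le1/2$.

Set $W_\ell=\max\{T_\ell,1/4\}$. Let $K_0=1$ in Case I and $K_0=\lfloor s/G_L^2\rfloor$ in Case II. For $0\le\ell<L$, define
$$b_{\ell+1}=\big\lceil48T_\ell^2/W_{\ell+1}\big\rceil,\qquad K_{\ell+1}=12W_{\ell+1}b_{\ell+1}K_\ell .$$
The number being rounded equals $\min\{k/4,192T_\ell^2\}\ge1$. Thus $b_{\ell+1}\le\lceil k/4\rceil$, with equality in Case II, and
$$K_{\ell+1}\le1152\,T_\ell^2K_\ell=\tfrac1{32}(G_{\ell+1}/G_\ell)^2K_\ell .$$
Hence $K_\ell\le32^{-\ell}K_0G_\ell^2$. Since $G_\ell\le48^{\ell-L}G_L$ and $K_0G_L^2\le s$, we get $K_\ell\le32^{-L}s$. Therefore
$$K_0+\dots+K_L\le s. \tag{6}$$

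*Step 2: A forest of coordinates.* Call the coordinates $1,\dots,K_0$ roots and give them depth $0$. Explore breadth first. For each coordinate of depth $\ell\le L$, reveal its visit in each round of $J$, except the round in which it was discovered. The other $k-1$ coordinates visited at that time are *discovered* then, and receive depth $\ell+1$.

Since $J$ has at most $k$ rounds, (5) shows that the exploration lists at most $N=K_0k^{2L+2}\le sk^6$ coordinates. Until the first repetition, each newly listed coordinate is uniform among the at least $m-N$ coordinates not yet placed in its round. A repetition therefore has probability at most $N^2/(m-N)\le1/4$.

Suppose there is none. Then every $Q_t$, $t\in J$, that contains a coordinate of depth at most $L$ consists of one *parent*, of some depth $\ell\le L$, and $k-1$ *children* discovered at time $t$.

Case I, in which $L\ge1$, needs one more property. Call $i\in Q_t$ *isolated at $t$* if it has no other visit at distance less than $n/4$ from $t$. Call $t$ *crowded* if more than $k/2$ members of $Q_t$ are not isolated. At most $n/4$ times outside the round of $t$ are that close to $t$. They visit at most $m/4$ coordinates, independently of $Q_t$. By (F3), $t$ is crowded with probability at most $e^{-k/8}$.

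Join two coordinates if they are visited together in $J$. The resulting graph has degrees at most $k(k-1)$, so at most $k^{2L}$ coordinates lie within distance $L-1$ of a given $Q_t$. Also, $J$ has at most $m$ times. The expected number of coordinates within distance $L-1$ of a crowded $Q_t$, $t\in J$, is thus at most $mk^{2L}e^{-k/8}$. By symmetry, (4) and (5), coordinate $1$ is among them with probability at most $1/4$.

So with probability at least $1/2$ there is no repetition and, in Case I, no time with a parent of depth below $L$ is crowded. We work on this event.

*Step 3: The path.* A *selected* coordinate $i$ of depth $\ell$ carries the pulse
$$u_t(i)=h_i\,\Lambda\Big(\frac{t-t_i}{W_\ell n}\Big).$$
All other coordinates are zero. Select the roots, with $t_i=\tau$ and $h_i=a_0:=T_0/(2\sqrt{K_0})$.

Suppose a selected coordinate $i$ of depth $\ell<L$ is the parent at time $t$, and $u_t(i)\ne0$. Select $b_{\ell+1}$ of the children $j$ at that time, with
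$$t_j=t,\qquad h_j=-\varphi_t(j)\varphi_t(i)\,u_t(i)/b_{\ell+1}. \tag{7}$$
In Case I, choose isolated children; this is possible because $k/2-1\ge\lceil k/4\rceil$. All pulses lie within distance $n\sum_{\ell\le L} W_\ell\le3nT_0\le nk/128$ of $\tau$, and hence inside $J$. The heights at depth $\ell$ have modulus at most $a_\ell=a_0/(b_1\cdots b_\ell)$.

*Step 4: The output.* At a time with no parent, or with a parent of depth below $L$, we have $\varphi_t^Tu_t=0$ by (7). If the parent $i$ has depth $L$, then $|\varphi_t^Tu_t|=|u_t(i)|$. In Case I this vanishes, because $W_L=1/4$ and a selected $i$ is isolated at $t_i\ne t$. In Case II we have $K_0\ge s/(2G_L^2)$, so
$$|u_t(i)|\le\frac{T_0G_L}{\sqrt s}\Big(\frac4k\Big)^L\le\frac{k\,4^L\rho^{2^L}}{\sqrt s}\le\frac{k\psi^{2^L}}{\sqrt s}\le\frac{k\nu}{\sqrt s}=\sigma .$$
Here we used $2L\le2^L$.

*Step 5: Sparsity and speed.* We claim that at most $K_\ell$ pulses of depth $\ell$ are nonzero during any given round. This holds for $\ell=0$. If it holds for $\ell$, then each round contains at most $b_{\ell+1}K_\ell$ centres of depth $\ell+1$, since each coordinate is visited once per round. The pulses of depth $\ell+1$ that reach a given round have their centres in at most $2\lceil W_{\ell+1}\rceil+1\le12W_{\ell+1}$ rounds. This proves the claim, and (6) gives $\|u_t\|_0\le s$.

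Put $E_\ell=K_\ell a_\ell^2$. Then $E_0=W_0^2/4$ and
$$E_{\ell+1}=\frac{12W_{\ell+1}}{b_{\ell+1}}E_\ell\le\frac{W_{\ell+1}^2}{4W_\ell^2}E_\ell ,$$
so $E_\ell\le4^{-\ell-1}W_\ell^2$. Two consecutive times meet at most two rounds, and therefore
$$\|u_{t+1}-u_t\|^2\le\sum_{\ell=0}^L\frac{2E_\ell}{(W_\ell n)^2}\le\gamma^2 .$$
Finally, $\|u_t\|^2\le\sum_\ell E_\ell\le T_0^2$, while the roots give $\|u_\tau\|\ge T_0/2$. Thus $A'=T_0/2=k\psi/768$ works. ∎

**Theorem 1.** Under Assumptions 1 and 3, let $A=c_1\gamma m\psi$. There is an admissible pair $(\theta,w)$ with $\sup_t\|\theta_t\|\le2A$ such that every estimator satisfies
$$\mathbb P\{\|\hat\theta_t-\theta_t\|\ge A\}\ge1/4\qquad\text{for infinitely many }t.$$

**Proof.** Apply Lemma 1 with $r=2k,4k,\dots$, making all selections by a fixed rule and using the zero path when the construction fails. The windows are separated, so the sum $u$ of these paths obeys the same constraints.

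Let $\xi$ be an independent uniform sign, and set $\theta_t=\xi u_t$ and $w_t=-\varphi_t^T\theta_t$. This pair is admissible and gives $y_t\equiv0$. Hence $(\hat\theta_\tau,u_\tau)$ is independent of $\xi$. At each central time $\tau$, we have $\|u_\tau\|\ge A$ with probability at least $1/2$. In that event, at least one of $\pm u_\tau$ is at distance at least $A$ from $\hat\theta_\tau$. ∎

### 4.2 Matching upper bound

Call a window $J$ of $R$ rounds *expanding* if every set $U$ of at most $sRk$ coordinates is visited at no fewer than $(R-2)|U|$ distinct times of $J$.

**Lemma 2.** A given window is expanding with probability at least $1-m^{-1/2}$.

**Proof.** Fix $U$ of size $v\le sRk\le m/2$, and reveal its $Rv$ visits one at a time. Each falls on an already revealed time with conditional probability at most $vk/(m-v)\le2vk/m$. So the probability that some set of size $v$ has at least $2v$ repeats is at most
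$$\binom mv\binom{Rv}{2v}\Big(\frac{2vk}m\Big)^{2v}\le\Big(\frac{e^3R^2k^2v}m\Big)^v\le\Big(\frac{e^364^3sk^6}m\Big)^v\le\Big(\frac1{2\sqrt m}\Big)^v .$$
The last step uses Assumption 3. Now sum over $v\ge1$. ∎

Let $u$ be the difference of two paths in $\mathcal C$, and let $B\subseteq J$ be a block of $T\ge16$ consecutive rounds. Define the envelope and variation vectors
$$X_B=\max_{t\in B}|u_t|,\qquad V_B=\sum_{t,\,t+1\in B}|u_{t+1}-u_t| .$$
By (3) and the definition of $\mathcal C$,
$$\|V_B\|\le2T,\qquad\|V_B\|_1\le3\sqrt s\,T,\qquad X_B\le|u_t|+V_B\quad(t\in B). \tag{8}$$

**Lemma 3.** If $J$ is expanding and $|S|\le s$, there is a nonnegative matrix $D$ with $\|D\|_1\le4/T$ and $\|D\|\le2\sqrt{k/T}$ such that
$$X_B(j)\le V_B(j)+2\sigma+(DX_B)(j),\qquad j\in S. \tag{9}$$

**Proof.** Let $U$ consist of $S$ and all coordinates visited together with a member of $S$ during $J$. Then $|U|\le sRk$. By (F1), we can assign to each member of $U$ exactly $R-2$ of its $R$ visits, with no time assigned twice. For $j\in S$, let $O_j$ be the set of its assigned times in $B$. Then $|O_j|\ge T-2\ge T/2$.

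For $t\in O_j$, the inequality $|\varphi_t^Tu_t|\le2\sigma$ and (8) give
$$X_B(j)\le V_B(j)+2\sigma+\sum_{i\in Q_t\setminus\{j\}}X_B(i).$$
Averaging over $O_j$ gives (9), with $D_{ji}=|\{t\in O_j:i\in Q_t\}|/|O_j|$ for $j\in S$, $i\ne j$, and all other entries zero.

The row sums of $D$ are at most $k$. Column $i$ vanishes unless $i\in U$. In that case it counts only visits of $i$ that are not assigned to $i$. There are two of these, and each lies in at most one $O_j$. So the column sums are at most $4/T$, and (F2) completes the proof. ∎

**Theorem 2.** Under Assumptions 1 and 3, fix $t\ge Rn$. With probability at least $1-m^{-1/2}$ over the regressors, Algorithm 1 satisfies
$$\|\hat\theta_t-\theta_t\|\le10^4\,\gamma m\psi$$
simultaneously for all parameter and noise paths obeying the bounds in Assumption 2.

**Proof.** By Lemma 2, we may assume that $J$ is expanding. Write $\eta=\sigma\sqrt s=k\nu$.

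*Step 1: The pilots.* Fix $\tau\in J$. Let $x$ be the minimizer defining $z_\tau$, let $u=x-\theta$, and let $S$ be the support of $\theta_\tau$. Since $\|x_\tau\|_1\le\|\theta_\tau\|_1$, we have $\|u_\tau\|_1\le2\sum_{j\in S}|u_\tau(j)|$. Apply Lemma 3 and (8) to a block $B$ of $16$ rounds containing $\tau$:
$$\|u_\tau\|_1\le2\|V_B\|_1+4\sigma s+\tfrac12\big(\|u_\tau\|_1+\|V_B\|_1\big).$$
It follows that
$$\|z_\tau-\theta_\tau\|_1\le H:=(240+8\eta)\sqrt s .$$

*Step 2: One block.* From now on, let $x$ be the path found in Step 2 of the algorithm, and put $u=x-\theta$. Since $\theta$ competes in that minimization, $\|u_\tau\|_1\le2H$ for all $\tau\in J$.

Let $B$ have $T\ge\max\{16,\eta\}$ rounds. Choose $\tau\in B$, and let $S$ index the $s$ largest entries of $|u_\tau|$. Use (9) on $S$ and (8) off $S$ to obtain
$$X_B\le e_B+DX_B,\qquad e_B=V_B+2\sigma\mathbf 1_S+|u_\tau|\mathbf 1_{S^c}. \tag{10}$$
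By (F4) and (8),
$$\|e_B\|\le2T+2\eta+\frac{2H}{\sqrt s}\le50T,\qquad\|X_B\|_1\le2H+3\sqrt s\,T\le50\sqrt s\,T. \tag{11}$$

*Step 3: Time scales.* Let $L\ge1$ be the least integer with $k^L\psi^{2^L-1}\ge\sqrt s$. It does not exceed a minimizing index in (2), so $\psi^{2^{L-1}}\ge\nu$. Moreover $k\psi^{2^{L-1}}\ge1$. For $L=1$ this is immediate, and for $L\ge2$ it follows from the minimality of $L$.

For $0\le\ell<L$, let $R_\ell$ be the least power of two that is at least $32k\psi^{2^\ell}$. Then $R=R_0\ge\dots\ge R_{L-1}\ge\max\{16,\eta\}$, and
$$16kR_{\ell+1}\le R_\ell^2,\qquad\prod_{\ell=0}^{L-1}\frac{R_\ell}4\ge\sqrt s. \tag{12}$$
Partition $J$ into consecutive *level-$\ell$ blocks* of $R_\ell$ rounds. These partitions are nested.

*Step 4: Induction over the levels.* We claim that every level-$\ell$ block satisfies $X_B\le f_B+g_B$ for nonnegative vectors with
$$\|f_B\|\le100R_\ell,\qquad\|g_B\|_1\le200\sqrt s\prod_{j=\ell+1}^{L-1}\frac4{R_j}. \tag{13}$$
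For $\ell=L-1$, take $f_B=e_B$ and $g_B=DX_B$, and use (11).

Suppose the claim holds at level $\ell+1$. A level-$\ell$ block $B$ has $q=R_\ell/R_{\ell+1}$ subblocks $B'$, and $X_B=\max_{B'}X_{B'}$. By (10), we may take
$$f_B=e_B+D\max_{B'}f_{B'},\qquad g_B=D\sum_{B'}g_{B'} .$$
Since $\|\max_{B'}f_{B'}\|^2\le\sum_{B'}\|f_{B'}\|^2$, Lemma 3 and (12) give
$$\|f_B\|\le50R_\ell+2\sqrt{k/R_\ell}\,\sqrt q\cdot100R_{\ell+1}=50R_\ell+200\sqrt{kR_{\ell+1}}\le100R_\ell .$$
The bound on $\|g\|_1$ is multiplied by $4q/R_\ell=4/R_{\ell+1}$. This proves (13).

At level $0$, (12) and (13) give $\|X_J\|\le100R+50R$. Fewer than $n$ steps separate the end of $J$ from $t$. The error is therefore at most $150R+1\le10^4k\psi$. ∎

**Corollary 1.** Under Assumptions 1 and 3, for each $p\in[1,\infty)$,
$$\frac{c_1}4\,\gamma m\psi\ \le\ \inf_{\hat\theta}\ \sup_{(\theta,w)\text{ admissible}}\ \limsup_{t\to\infty}\|\hat\theta_t-\theta_t\|_{L_p}\ \le\ C_p\,\gamma m\psi ,$$
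where $C_p$ depends only on $p$.

**Proof.** The lower bound follows from Theorem 1. For the upper bound, divide the complete rounds into disjoint windows of $R$ rounds, going backwards from the present. Run Algorithm 1 on the most recent expanding window, and output zero if there is none. (We do not claim that expansion can be tested efficiently.)

If $I$ windows are skipped, the error is at most $(151+I)R$. By independence of the windows, $\mathbb P\{I\ge j\}\le m^{-j/2}$. The event that no window expands has probability exponentially small in $t$, and on it the error is at most $\|\theta_1\|+\gamma t$. Its contribution tends to zero. ∎

**Corollary 2.** Under Assumptions 1 and 3, suppose that an estimator satisfies
$$\limsup_t\|\hat\theta_t-\theta_t\|_{L_p}\le\kappa_0\sup_t\|\theta_t\|_{L_{6p}}+\kappa_1\sigma+\kappa_2\gamma \tag{14}$$
for all admissible pairs, with $p\ge1$ and $0\le\kappa_0\le1/16$. Then $\kappa_1\sigma+\kappa_2\gamma\ge c_1\gamma m\psi/8$.

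**Proof.** For the pair in Theorem 1, the left side of (14) is at least $A/4$. The first term on the right is at most $A/8$. ∎

*Remark 2.* On admissible signals, the bound stated in Theorem 2 of Chen et al. (2023) has the form (14). Their $\kappa_0$ contains the restricted isometry constant as a factor. Corollary 2 shows what any reduction of $\kappa_0$ below $1/16$ must cost in the other two terms, for every sensing matrix, forgetting factor and decoder. The hard signals are bounded, so they meet all the moment conditions of that paper.

### 4.3 The price of dependence

The path in Lemma 1 depends on future regressors. For a probing sequence fixed in advance, it is simply a deterministic worst case. To measure the effect of this dependence, we analyze the median estimator of Charikar et al. (2004).

**Theorem 3.** Under Assumptions 1–3, suppose that the process $\theta$ is independent of the regressors. There is an estimator such that, for each $t\ge5n$, with probability at least $1-m^{-1/2}$,
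$$\|\hat\theta_t-\theta_t\|\le3\sigma\sqrt s+14\gamma m/k .$$

**Proof.** Let $B$ consist of the last five complete rounds, ending at $\tau$. Let $v(j)$ be the median of $\varphi_{t'}(j)y_{t'}$ over the five visits $t'$ of $j$. Obtain $\hat\theta_t$ by keeping the $s$ entries of $v$ of largest modulus.

Condition on $\theta$, and let $V$ be its variation vector on $B$. Then $\|V\|\le5$ and $\|V\|_1\le8\sqrt s$. The set
$$U=\operatorname{supp}\theta_\tau\cup\{i:V(i)>1/(k\sqrt s)\}$$
has at most $9sk$ elements. Coordinates outside $U$ have modulus at most $1/(k\sqrt s)$ throughout $B$.

The probability that some $j$ shares at least three of its visits with $U\setminus\{j\}$ is at most $10m(9sk^2/m)^3\le m^{-1/2}$. Outside this event, every $j$ has at least three readings within $V(j)+\sigma+1/\sqrt s$ of $\theta_\tau(j)$. The median $v(j)$ obeys the same bound.

Let $S$ be the union of the supports of $\hat\theta_t$ and $\theta_\tau$. Since $\hat\theta_t$ is a best $s$-sparse approximation of $v\mathbf 1_S$,
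$$\|\hat\theta_t-\theta_\tau\|\le2\|(v-\theta_\tau)\mathbf 1_S\|\le10+2\sqrt2\,(\sigma\sqrt s+1).$$
Adding $\|\theta_t-\theta_\tau\|\le1$ gives the result. ∎

## 5. EXAMPLES

We evaluate the minimax order $\gamma m\psi$ under Assumptions 1–3. Write $s=k^{2a}$.

**No noise.** For $\sigma=0$, formula (2) becomes
$$\psi=k^{-\beta(a)},\qquad\beta(a)=\max_{L\ge1}\frac{L-a}{2^L-1}.$$
The maximizer changes from $L$ to $L+1$ at $a=L-1+2^{-L}$. The first three regimes are as follows.

| Range of $s$ | Optimal $L$ | Order of the minimax error |
|---|---|---|
| $1\le s\le k$ | 1 | $\gamma m\,s^{1/2}k^{-1}$ |
| $k\le s\le k^{5/2}$ | 2 | $\gamma m\,s^{1/6}k^{-2/3}$ |
| $k^{5/2}\le s\le k^{17/4}$ | 3 | $\gamma m\,s^{1/14}k^{-3/7}$ |

Taking $L=\lceil a\rceil+1$ gives $\beta(a)\ge2^{-a-2}$, and the inequality $z2^{-z}\le1$ gives $\beta(a)\le2^{1-a}$. The error therefore has order $\gamma m$ exactly when $2^{-a}\log k$ is bounded, that is, when
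$$s\ge k^{\,2\log_2\log k-O(1)}.$$
Error $\gamma m$ is what one obtains without any sparsity by reading one coordinate per step in cyclic order. In this range Theorem 3 still gives $O(\gamma m/k)$, so dependence costs a factor of order $k$.

**The case $k=3s$.** When $k\ge s$, the choice $L=1$ minimizes both entries in (2). For $k=3s$,
$$\gamma m\psi=\max\Big\{\sigma\sqrt s,\ \frac{\gamma m}{3\sqrt s}\Big\}.$$
Taking $\sigma=0$ in Corollary 2 forces $\kappa_2\ge c_1m/(24\sqrt s)$. Corollary 1 attains this order with $\kappa_0=0$.

**The case $s=k^2$.** Here $L=2$ is optimal, and the error has order
$$\gamma m\,k^{-1/3}+\sqrt{\sigma k\gamma m}.$$
Noise and drift now interact through a geometric mean, so no single bound linear in $\sigma$ and $\gamma$ is sharp throughout this range as $k$ grows.

## 6. CONCLUDING REMARKS

For random sweeps with bounded noise and drift, and under Assumption 3, the minimax tracking error has order $\gamma m\psi$. This limits every improvement of the compressed FFLS bound that keeps its freedom from independence assumptions, and the limit is attained.

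We have not optimized the constants or the condition $m\ge C_0s^2k^{12}$, and the lower bound makes no claim about specially designed regressors. Algorithm 1 stores a full window of data. Whether a recursive algorithm with a small state can attain the same error remains open.
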